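# On the last linear piece of log-concave density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that the last log-linear piece of the maximum likelihood estimator of a univariate log-concave density contains a stochastically bounded, but possibly very heavy-tailed, number $K_n$ of observations. Specifically, the supremum of $\mathbb P(K_n\ge k)$ over all sample sizes and all log-concave densities is $k^{-\theta+o(1)}$, where $\theta\in[1/(4\sqrt3),3/16]$ is a Gaussian persistence exponent. Exponential and Gaussian tails attain this rate. At an endpoint where the log-density and its slope are finite, the probability is asymptotic to $c_1k^{-1/4}$, and the slope of the last piece lies within a fixed distance of its target with probability of order $n^{-1/6}$. In particular, the estimator computed from an exponential sample is monotone with probability $(c_2+o(1))\,n^{-1/6}$. The constants $c_1,c_2$ are universal. The proofs combine local inequalities for truncated moments with limit theorems for integrated random walks conditioned to stay positive.

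**AMS subject classification:** 62G07, 62G20, 62G32, 60G50

**Key words:** Boundary behavior, integrated random walk, kinks, persistence exponent.

## 1 Introduction

Let $X_1,\ldots,X_n$, $n\ge2$, be independent with distribution function $F$ and density $f=e^\varphi$, where $\varphi$ is concave and upper semicontinuous, and let $b_o\le\infty$ be the right endpoint of the support. The log-concave maximum likelihood estimator $\hat f_n=\exp(\hat\varphi_n)$ is supported by $[X_{(1)},X_{(n)}]$. On this interval $\hat\varphi_n$ is piecewise linear, and its kinks are observations. We count $X_{(1)}$ and $X_{(n)}$ as kinks. With $\hat\tau_n$ denoting the largest kink below $X_{(n)}$, put
$$K_n:=\#\{i:X_i>\hat\tau_n\},\qquad \hat\beta_n:=\hat\varphi_n'(X_{(n)}-).$$
Thus the estimator selects a threshold $\hat\tau_n$ and fits a log-linear density with slope $\hat\beta_n$ to its $K_n$ exceedances. How many exceedances does it use, and how likely is it to get the slope right?

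Consistency on compact subsets of the interior of the support is due to Dümbgen and Rufibach (2009). Kim, Guntuboyina and Samworth (2018) obtained nearly parametric global rates for log-linear $f$. Motivated by the tail estimators of Müller and Rufibach (2009), Ryter and Dümbgen (2024) studied $\hat\varphi_n$ at points $b_n\to b_o$. With $\rho_n=\log(n)/n$, they proved that $\hat\varphi_n'(b_n+)\to_{\rm p}\varphi'(b_o-)$ if $b_o=\infty$ and $(1-F(b_n))/\rho_n\to\infty$. They reached the same conclusion if $b_o$, $\varphi(b_o)$ and $\varphi'(b_o-)$ are finite and $(1-F(b_n))/\rho_n^{1/3}\to\infty$. As we shall see, the last piece typically lies beyond all these points. In convex regression, Ghosal and Sen (2017) showed that the slope of the least squares estimator at the boundary is unbounded in probability. I am not aware of quantitative results on the outermost piece in either problem.

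The answers are governed by persistence probabilities, that is, probabilities that a process stays positive for a long time. For integrated random walks, the exponent $1/4$ was found by Sinai (1992), and exact asymptotics were proved by Denisov and Wachtel (2015). A connection between convex estimation and positivity of integrated Brownian motion goes back to Groeneboom, Jongbloed and Wellner (1999).

Section 2 states the results, all of which have mirror images for the left tail. Section 3 develops the tools, and Section 4 contains the proofs of the theorems.

## 2 Main results

For a standard Brownian motion $W$, let
$$p(T):=\mathbb P\Big(\int_0^u\frac{W(v)}v\,dv>0\ \text{ for all }u\in[1,e^T]\Big),\qquad \theta:=\lim_{T\to\infty}\frac{-\log p(T)}T .$$
Proposition 2 shows that the limit exists and that $0.144<1/(4\sqrt3)\le\theta\le3/16$. The first result needs no assumption beyond log-concavity. It implies that $K_n=O_{\rm p}(1)$ for every $f$.

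**Theorem 1.** *With the supremum taken over all log-concave $f$ and all $n\ge2$,*
$$\sup_{f,n}\ \mathbb P(K_n\ge k)=k^{-\theta+o(1)}\qquad\text{as }k\to\infty .$$

For a given density, the behavior of $K_n$ depends on the type of its tail. If $b_o$, $\varphi(b_o)$ and $\beta:=\varphi'(b_o-)$ are finite, let
$$\omega(x):=\varphi(b_o)-\beta x-\varphi(b_o-x),\qquad x\ge0.$$
This function is nonnegative and non-decreasing, and $\omega(x)=o(x)$ as $x\downarrow0$. We call a sequence $(k_n)_n$ *admissible* if
$$k_n\to\infty,\qquad k_n/n\to0,\qquad \sqrt{k_n}\,\omega(Rk_n/n)\to0\ \text{ for all }R>0 .$$
A sequence $k_n\to\infty$ with $k_n=O(n^{2/3})$ is always admissible. If $\omega(x)=O(x^2)$, then $k_n=o(n^{4/5})$ suffices, and if $\varphi$ is linear near $b_o$, then $k_n=o(n)$ suffices.

**Theorem 2.** *There are universal constants $c_1,c_2\in(0,\infty)$ such that the following holds whenever $b_o<\infty$.*

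**(a)** *Let $x\mapsto f(b_o-x)$ be regularly varying at $0$ with index $\alpha>0$. Then for every $r>0$,*
$$\limsup_{n\to\infty}\mathbb P(K_n\ge k)=O(k^{-r})\qquad\text{as }k\to\infty .$$

**(b)** *Let $f(b_o)>0$ and $\beta=\varphi'(b_o-)>-\infty$. Then for every admissible sequence of integers $k_n$,*
$$\mathbb P(K_n\ge k_n)\sim c_1k_n^{-1/4}.$$

**(c)** *Under the assumptions of (b), let $t_n>0$ be such that $(n/t_n)^{2/3}$ is admissible. This holds in particular if $t_n$ is constant. Then*
$$\mathbb P\big(|\hat\beta_n-\beta|\le t_n\big)\sim\mathbb P\big(\hat\beta_n\ge\beta-t_n\big)\sim c_2\Big(\frac{t_n}{nf(b_o)}\Big)^{1/6}.$$

The assumptions on $f$ in (b) and (c) are exactly those of Theorem 2(c) of Ryter and Dümbgen (2024). To see how the two exponents are related, note that a piece with $k$ observations has length about $k/n$ and height error about $k^{-1/2}$. Its slope error is therefore about $t=nk^{-3/2}$, and $k^{-1/4}=(t/n)^{1/6}$.

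**Example 1.** The estimator is non-decreasing on its support if and only if $\hat\beta_n\ge0$. Apply part (c) to $f(x)=e^x1_{[x\le0]}$ with $t_n=1$ and reflect. For a sample from any exponential distribution, this gives
$$\mathbb P\big(\hat f_n\text{ is non-increasing on }[X_{(1)},X_{(n)}]\big)\sim c_2\,n^{-1/6}.$$
For a uniform sample, part (b) applies to all $k_n\to\infty$ with $k_n=o(n)$. Hence $\liminf n^{-3/4}\,\mathbb EK_n>0$, although $K_n=O_{\rm p}(1)$.

For unbounded support we assume that, for some function $a>0$,
$$\varphi\big(x+s\,a(x)\big)-\varphi(x)\to-s\qquad\text{as }x\to\infty,\text{ for all }s\in\mathbb R. \tag{1}$$
This holds with $a(x)=1/|\varphi'(x+)|$ if $\varphi'(\infty-)>-\infty$, or if $\varphi'$ is Lipschitz-continuous on a right halfline. These are the cases considered in Theorem 3(b,c) of Ryter and Dümbgen (2024).

**Theorem 3.** *Suppose that $b_o=\infty$ and (1) holds. Let $a_n:=a(F^{-1}(1-1/n))$.*

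**(a)** *The lower and upper limits of $\mathbb P(K_n\ge k)$ as $n\to\infty$ are both $k^{-\theta+o(1)}$ as $k\to\infty$.*

**(b)** *The lower and upper limits of $\mathbb P(|a_n\hat\beta_n+1|\le t)$ as $n\to\infty$ are both $t^{2\theta+o(1)}$ as $t\downarrow0$.*

**Example 2.** Theorem 3 covers the Gaussian and logistic distributions and the log-concave gamma distributions. In the latter two cases it shows that $\hat\beta_n$ is inconsistent for $\varphi'(\infty-)$. Since $\theta<1/4$, the two ends of an exponential sample obey different power laws.

The constants $c_1,c_2$ are expressed through a limiting process in (17) below. I do not know their numerical values, nor the exact value of $\theta$.

## 3 Auxiliary results

In this section $C$ denotes universal constants which may change from line to line, and subscripts indicate dependence on parameters. Further, $\Pi$ is a Poisson process with rate one and jump times $\Gamma_1<\Gamma_2<\cdots$, and $\Gamma_0:=0$.

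### 3.1 Reflection and characterization of $\hat f_n$

By affine equivariance, we may apply any decreasing affine map to the data. Denote the transformed observations by $\xi_0<\cdots<\xi_{n-1}$. The last piece then becomes the first piece $[\xi_0,\xi_{K_n}]$.

Let $N:=\sum_i\delta_{\xi_i}$ and $\Lambda:=\mathbb EN$, and let $\hat\Lambda$ be $n$ times the fitted distribution. We use the same symbol for a measure and its distribution function, and we write $\lambda,\hat\lambda$ for the densities of $\Lambda,\hat\Lambda$. Put
$$q:=\Lambda^{-1},\qquad\psi:=\log(\hat\lambda/\lambda),$$
with $\psi:=-\infty$ outside $[\xi_0,\xi_{n-1}]$. Note that $\psi$ is convex between consecutive kinks.

By Section 2 of Dümbgen and Rufibach (2009),
$$\int\Delta\,dN\ge\int\Delta\,d\hat\Lambda\qquad\text{for continuous convex }\Delta:[\xi_0,\xi_{n-1}]\to\mathbb R. \tag{2}$$
In particular,
$$H(x):=\int_{-\infty}^x\big(N(y)-\hat\Lambda(y)\big)\,dy\ge0 .$$
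The same source shows that $H(x)=0$ and $N(x-)\le\hat\Lambda(x)\le N(x)$ at every kink $x$.

For kinks $\sigma<\sigma'$, let $N^*$ be the measure which equals $N$ on $(\sigma,\sigma')$ and has masses $N(\sigma)-\hat\Lambda(\sigma)$ at $\sigma$ and $\hat\Lambda(\sigma')-N(\sigma'-)$ at $\sigma'$. Both masses lie in $[0,1]$. For $\sigma<c<\sigma'$ and $J\in\{[\sigma,c],[c,\sigma']\}$, Fubini's theorem gives
$$N^*[\sigma,\sigma']=\hat\Lambda[\sigma,\sigma'],\qquad\int_J|x-c|\,(N^*-\hat\Lambda)(dx)=H(c)\ge0. \tag{3}$$

Two elementary facts will be used repeatedly. First, if $g$ is concave on $[x,y']$, $x\le y<y'$ and $|g(y)|,|g(y')|\le\varepsilon$, then
$$g(x)\le\varepsilon\Big(1+2\,\frac{y-x}{y'-y}\Big). \tag{4}$$

The second fact will be called *Poisson comparison*. The points $\Lambda(\xi_i)$ form an ordered uniform sample on $[0,n]$. For $T\le n/2$, the law of those in $[0,T]$ has a density with respect to the law of $\Pi$ on $[0,T]$. On $[\Pi(T)=j]$ this density equals
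$$\mathbb P\big(\Pi(n-T)=n-j\big)\big/\mathbb P\big(\Pi(n)=n\big).$$
By Stirling's formula it is at most $C$, and it tends to one if $T=o(n)$ and $|j-T|=O(\sqrt T)$.

### 3.2 A local bound for $\psi$

For $0<8m\le\Lambda(\mathbb R)$, let $y_m$ be the leftmost minimizer of $|\psi|$ over $[q(m),q(7m)]$, and put
$$\varepsilon_m:=\min\{1,|\psi(y_m)|\}.$$
Following Ryter and Dümbgen (2024), we control the estimator through relative errors of truncated moments. Let
$$\rho(c,m):=\sup_J\ \Big(\frac{\Lambda(J)}m\Big)^{1/8}\max_{j=0,1}\bigg|\frac{\int_J|x-c|^j\,N(dx)}{\int_J|x-c|^j\,\Lambda(dx)}-1\bigg|,$$
where $J$ runs through all intervals, bounded or not, which have $c$ as an endpoint and satisfy $\Lambda(J)\ge m$.

**Proposition 1.** **(a)** *If none of the points $q(im)$, $1\le i\le7$, is an observation, then*
$$\varepsilon_m\le C\max_{1\le i\le7}\rho(q(im),m).$$
*This bound is deterministic. It holds for any finite measure $\Lambda$ with a log-concave density which is positive and continuous on $[\xi_0,\xi_{n-1}]$.*

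**(b)** *For a sample of any size from a log-concave density, with $\Lambda=\mathbb EN$, and for all $c\in\mathbb R$, $m>0$ and $r\ge2$,*
$$\|\rho(c,m)\|_r\le C_r\big(m^{-1/2}+m^{1/r-1}\big).$$
*Consequently, $\|\varepsilon_m\|_r\le C_rm^{-1/2}$ for $1\le m\le n/8$.*

*Proof.* For part (a), write $\rho$ for the maximum. We may assume that $\rho\le1/2$. Then $\xi_0\le q(m)$ and $\xi_{n-1}\ge q(7m)$. The bounds defining $\rho$ also hold for $N^*$, by taking convex combinations over intervals with and without their far endpoint.

Suppose that there are kinks $\sigma\in(q(m),q(3m))$ and $\sigma'\in(q(5m),q(7m))$. Splitting $[\sigma,\sigma']$ at $q(4m)$ and using (3), we get $|\hat\Lambda[\sigma,\sigma']/\Lambda[\sigma,\sigma']-1|\le\rho$. The mean value theorem gives $\varepsilon_m\le2\rho$.

Otherwise, one of the points $c\in\{q(2m),q(6m)\}$ lies between consecutive kinks $\sigma,\sigma'$ such that both halves $[\sigma,c]$ and $[c,\sigma']$ have $\Lambda$-measure at least $m$. By convexity, $\psi\ge\psi(c)$ on one half $J$. Then (3) yields
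$$e^{\psi(c)}\int_J|x-c|\,d\Lambda\le\int_J|x-c|\,dN^*\le(1+\rho)\int_J|x-c|\,d\Lambda,$$
so $\psi(c)\le\rho$.

It remains to bound $d:=\min\{1,-\psi(c)\}$ when $\psi(c)<0$. Write $\{x\in[\sigma,\sigma']:\psi(x)\le0\}=[z,z']$. Let $\Delta$ be linear on each half, with $\Delta(c)=1$ and $\Delta(z)=\Delta(z')=0$. Convexity of $\psi$ implies that $\psi\le-d\Delta$ where $\Delta\ge0$, and $\psi\ge d|\Delta|$ where $\Delta<0$. Hence $\Delta(1-e^\psi)\ge d\Delta^2/2$ on $[\sigma,\sigma']$, and (3) gives
$$\frac d2\int_{[\sigma,\sigma']}\Delta^2\,d\Lambda\le\int_{[\sigma,\sigma']}\Delta\,d(\Lambda-\hat\Lambda)\le\int_{[\sigma,\sigma']}\Delta\,d(\Lambda-N^*).$$
The inequality between the outer terms must also hold on at least one half $J$. There $\Delta(x)=1-b|x-c|$ for some $b>0$. If $\mu$ and $v$ are the mean and standard deviation of $|x-c|$ under $\Lambda(\cdot\,|J)$, we obtain
$$d\le2\rho\Big(\frac m{\Lambda(J)}\Big)^{1/8}\frac{1+b\mu}{(1-b\mu)^2+b^2v^2}\le12\rho\Big(\frac m{\Lambda(J)}\Big)^{1/8}\max\{1,\mu^2/v^2\}. \tag{5}$$
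The last step follows by distinguishing $b\mu\le1/2$ and $b\mu>1/2$.

Let $h$ be the density of $|x-c|$ under $\Lambda(\cdot\,|J)$. Like every density with standard deviation $v$, it satisfies $\sup h\ge1/(\sqrt{12}\,v)$. Log-concave densities with mean zero and variance one are bounded by $Ce^{-|x|/C}$ (Kim and Samworth, 2016), so $h(0)\le Cv^{-1}e^{-\mu/(Cv)}$. Moreover, both tail functions of $\Lambda$ are log-concave and at least $m$ at $c$, which implies
$$\frac{\sup h}{h(0)}=\sup_J\frac{\lambda}{\lambda(c)}\le1+\frac{\Lambda(J)}m .$$
Thus $\mu/v\le C\log(C\Lambda(J)/m)$, and (5) gives $d\le C\rho$.

For part (b), fix $j\in\{0,1\}$ and one side of $c$. For an integer $l\ge0$, consider the intervals $J$ on this side with $2^lm\le\Lambda(J)<2^{l+1}m$, if there are any, and let $J_l$ be their union. Let $g$ be the multiple of $|x-c|^j1_{J_l}(x)$ with $\int g\,d\Lambda=\Lambda(J_l)$.

Two inequalities of Ryter and Dümbgen (2024) apply. Since $\Lambda(J)\ge\Lambda(J_l)/2$, their Proposition 3(b) gives $\int_Jg\,d\Lambda\ge\Lambda(J_l)/7$. Their Proposition 4 states that a nonnegative variable $V$ with log-concave density and mean one satisfies $\mathbb Ee^{tV}\le(1-t)^{-1}$ for $t<1$, so $\int g^r\,d\Lambda\le C_r\Lambda(J_l)$.

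The intervals $J$ are nested. Hence symmetrization and the inequalities of Lévy and Rosenthal give
$$\Big\|\sup_J\Big|\int_Jg\,d(N-\Lambda)\Big|\Big\|_r\le C_r\big((2^lm)^{1/2}+(2^lm)^{1/r}\big).$$
Multiply by $7\cdot2^{(l+1)/8}/(2^lm)$ and sum over $l$. ∎

### 3.3 The exponent $\theta$

Let
$$Y(u):=\int_0^u\frac{\Pi(v)-v}v\,dv=\sum_{j\ge1}\log^+(u/\Gamma_j)-u .$$

**Proposition 2.** **(a)** *The limit $\theta$ exists, $p(T)\le e^{-\theta T}$ for all $T>0$, and $1/(4\sqrt3)\le\theta\le3/16$.*

**(b)** *As $k\to\infty$, $\ \mathbb P\big(Y(\Gamma_j)>0\text{ for }2\le j\le k\big)\ge k^{-\theta-o(1)}$.*

**(c)** *For $\eta\in(0,1/4)$ and sufficiently large $k$,*
$$\mathbb P\big(Y(u)\ge-\eta\sqrt u/3\ \text{ for }k^\eta\le u\le k^{1-\eta}\big)\le k^{-\theta+\eta}.$$

The time change in the proof of (a) is borrowed from Molchan (2012). The use of positive association, coupling and shifts in (b) and (c) follows Aurzada and Dereich (2013).

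*Proof.* Since $\int_0^uW(v)v^{-1}dv=\int_0^u\log(u/v)\,dW(v)$, the process $t\mapsto e^{-t/2}\int_0^{e^t}W(v)v^{-1}dv$ is stationary. Its correlation at lag $t$ is $(1+s)e^{-s}$, where $s=|t|/2$. By Slepian's inequality, $-\log p$ is subadditive, which proves the first two claims of (a). Furthermore,
$$\operatorname{sech}(s)\le(1+s)e^{-s}\le\tfrac32e^{-s/\sqrt3}-\tfrac12e^{-\sqrt3s}.$$
The first inequality is equivalent to $\tanh s\le s$. In the second, the difference of the two sides is an exponential polynomial with four terms, so it has at most three real zeros, counted with multiplicity. It has a triple zero at $0$ and is positive for large $s$.

The stationary Gaussian process with correlation $\operatorname{sech}(t/2)$ has persistence exponent $3/16$ (FitzGerald, Tribe and Zaboronski, 2022, Section 3.1). The one with correlation $\frac32e^{-|t|/2}-\frac12e^{-3|t|/2}$ is the Lamperti transform of integrated Brownian motion and has exponent $1/4$ (Sinai, 1992; Molchan, 2012). Slepian's inequality now completes the proof of (a).

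As to (b), on the event $[\Gamma_1\le e^{-2},\Pi(1)=1]$ we have, for $u\ge1$,
$$Y(u)\ge\tilde Y(u):=1+\int_1^u\frac{\Pi(v)-\Pi(1)-(v-1)}v\,dv,$$
and $\tilde Y$ is independent of this event. Fix $T>0$. The events $[\tilde Y>0\text{ on }[e^{iT},e^{(i+1)T}]]$, $i\ge0$, are increasing in the point configuration. Each has positive probability, since it occurs if $(1,2)$ contains enough points. By Donsker's theorem, the lower limit of their probabilities is at least $p(T)$. Here the singular weight $1/v$ is harmless, because $\mathbb E|\tilde Y(u)|\le1+2\sqrt u$.

Harris' inequality therefore gives
$$\mathbb P(\tilde Y>0\text{ on }[1,2k])\ge k^{T^{-1}\log p(T)-o(1)}.$$
Since $\mathbb P(\Gamma_k>2k)$ is exponentially small and $T$ is arbitrary, (b) follows.

As to (c), the coupling of Komlós, Major and Tusnády (1975) gives $\sup_{v\le k}|\Pi(v)-v-W(v)|\le C\log k$ with probability $1-O(1/k)$. The integrals of $\Pi(v)/v$ and $|W(v)|/v$ over $(0,1)$ have finite moments of all orders, so they are at most $k^{\eta/4}$ with probability $1-O(1/k)$. By Brownian scaling, the probability in (c) is thus at most
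$$O(1/k)+\mathbb P\Big(\int_0^u\frac{W(v)}v\,dv>-\eta\sqrt u\ \text{ for }1\le u\le e^T\Big),\qquad T:=(1-2\eta)\log k .$$
The function $w(v):=\eta\min\{v,\sqrt v,e^{T/2}\}$ satisfies $\int_0^uw(v)v^{-1}dv\ge\eta\sqrt u$ on $[1,e^T]$ and $\int(w')^2=\eta^2(1+T/4)$. By the Cameron–Martin formula and Hölder's inequality, the last probability is at most
$$p(T)^{1-\eta}\exp\big(\eta(1+T/4)/2\big)\le Ck^{-\theta+3\eta\theta+\eta/8}.$$
Since $3\theta+1/8<1$, this proves (c). ∎

### 3.4 Positivity of the integrated Poisson process

Let $Z(u):=1+\Pi(u)-u$, and define
$$Z^*(t):=\sup_{0\le u\le t}|Z(u)|,\qquad I(u):=\int_0^uZ(v)\,dv,\qquad A(t,\delta):=\big[I(u)>-\delta u^2\text{ for }0<u\le t\big]. \tag{6}$$
We write $A(t):=A(t,0)$.

**Proposition 3.** **(a)** *There are a constant $c_0\in(0,\infty)$ and a distribution $\pi$ on $(0,\infty)\times\mathbb R$ such that, as $t\to\infty$, $\mathbb P(A(t))\sim c_0t^{-1/4}$ and the conditional law of $(t^{-3/2}I(t),t^{-1/2}Z(t))$ given $A(t)$ converges weakly to $\pi$.*

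**(b)** *For $T\ge t\ge16$ and $|\delta|\le t^{-1/2}$,*
$$\mathbb E\big[1+T^{-1/2}Z^*(T);A(t,\delta)\big]\le Ct^{-1/4}.$$

**(c)** *For $|d|\le1$, $\ \limsup_{t\to\infty}t^{1/4}\,\mathbb P\big(A(t,d/\sqrt t)\,\triangle\,A(t)\big)\le C|d|$.*

*Proof.* For (a), consider the random walk $S_j:=j+\frac12-\Gamma_j$, its sums $V_j:=S_0+\cdots+S_j$, and the events $D_l:=[V_j>0\text{ for }j\le l]$. The chain $(V_j,S_j)$ starts at $(\frac12,\frac12)$, and
$$I(u)=\max_{j\ge0}\big(V_j-(u-j-1)^2/2\big), \tag{7}$$
where the maximum is attained at $j=\Pi(u)$.

The steps of the walk have mean zero, variance one and all moments. Hence Theorem 1 of Denisov and Wachtel (2015) applies; see also Theorem 1 of Bär, Duraj and Wachtel (2023). It provides an absolutely continuous law $\pi$ on $(0,\infty)\times\mathbb R$ such that, for every starting point $z\in(0,\infty)\times\mathbb R$ and every bounded Lipschitz function $\phi$,
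$$l^{1/4}\,\mathbb E_z\big[\phi(l^{-3/2}V_l,l^{-1/2}S_l);D_l\big]\to w(z)\int\phi\,d\pi. \tag{8}$$
Here $w(z)$ is finite, and it is positive on $(0,\infty)^2$. (If the killed chain cannot reach this quadrant from $z$, survival forces $S_j\le0$ for all $j\le l$. This has probability $O(l^{-1/2})$, so (8) holds with $w(z)=0$.)

We have to show that the quadratic term in (7) matters only at early times. Let $\mathcal F_h:=\sigma(\Gamma_1,\ldots,\Gamma_h)$, where $h$ is a large integer. We claim that
$$\mathbb P(D_l\mid\mathcal F_h)\le Ch^{1/2}l^{-1/4}\qquad\text{for }l\ge h. \tag{9}$$
Indeed, $(V_h,S_h)\le z_h:=((h+1)^2/2,h+\frac12)$ componentwise, so the left side is at most $\mathbb P_{z_h}(D_{l-h})$. By Harris' inequality, (8) and the central limit theorem, the event $D_{h^2}\cap[(V_{h^2},S_{h^2})\ge z_h]$ has probability at least $h^{-1/2}/C$. The Markov property gives
$$h^{-1/2}\,\mathbb P_{z_h}(D_{l-h})\le C\,\mathbb P(D_{h^2+l-h})\le Cl^{-1/4},$$
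which proves (9).

Let $G_h:=[|\Gamma_h-h|\le h^{7/8},\ \Gamma_{2h}>h+1]$. Chebyshev's inequality gives $\mathbb P(G_h^c)\le Ch^{-3/4}$, so (9) shows that $\mathbb P(D_l\setminus G_h)\le Ch^{-1/4}l^{-1/4}$ for $l\ge2h$. Next let
$$D_{h,l}:=D_l\cap[V_j>1/8\text{ for }h\le j\le l].$$
Multiplying the first $h$ interarrival times by $1-1/h$ decreases no $V_j$, and it increases those with $j\ge h$ by at least $\Gamma_h/h$. So it maps $D_l\cap G_h$ into $D_{h,l}$, and a change of variables yields
$$\mathbb P(D_{h,l})\ge\mathbb E\big[(1-1/h)^he^{\Gamma_h/h};D_l\cap G_h\big].$$
The integrand tends to one uniformly on $G_h$ as $h\to\infty$. Consequently,
$$\lim_{h\to\infty}\limsup_{l\to\infty}\ l^{1/4}\,\mathbb P\big(D_l\setminus(D_{h,l}\cap G_h)\big)=0. \tag{10}$$

Now let $l:=\lceil t\rceil$ and $A_h:=A(h+1)\cap G_h\in\mathcal F_{2h}$. For $t\ge2h$, (7) implies
$$A_h\cap D_{h,l}\subset A(t)\subset A(h+1)\cap D_{\Pi(t)}.$$
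By (7) and standard exponential bounds, outside an event of probability $o(t^{-1/4})$,
$$|\Pi(t)-t|\le t^{3/5},\qquad|Z(t)-S_l|\le t^{2/5},\qquad|I(t)-V_l|\le t^{7/5}.$$
By (8), $\mathbb P(D_{\lfloor t-t^{3/5}\rfloor}\setminus D_l)=o(t^{-1/4})$. Together with (10), this gives
$$\lim_{h\to\infty}\limsup_{t\to\infty}\ t^{1/4}\,\mathbb P\big(A(t)\,\triangle\,(A_h\cap D_l)\big)=0 .$$
On the other hand, the Markov property at time $2h$, (8) and bounded convergence, justified by (9), show that
$$t^{1/4}\,\mathbb E\big[\phi(t^{-3/2}I(t),t^{-1/2}Z(t));A_h\cap D_l\big]\to w_h\int\phi\,d\pi$$
for a finite constant $w_h$. Letting $h\to\infty$, first for $\phi=1$, we see that $c_0:=\lim_hw_h$ exists and is finite, and that the same limit relation holds for $A(t)$ with $c_0$ in place of $w_h$. Finally, $A(t)\supset[V_j>1/8\text{ for }j\le l]$, so $c_0\ge w(\frac38,\frac12)>0$. This proves (a).

For (b) and (c), we first show that for $t\ge1$ and $M>0$,
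$$\mathbb E\big[\exp(Mt^{-1/2}Z^*(t));A(t)\big]\le C_Mt^{-1/4}. \tag{11}$$
Put $t_i:=2^{-i}t$ for $0\le i\le i_*$, where $t_{i_*}\in[1,2)$, and $t_{i_*+1}:=0$. Let $O_i$ be the supremum of $|Z(u)-Z(t_{i+1})|$ over $[t_{i+1},t_i]$, so that $Z^*(t)\le1+\sum_iO_i$. Jensen's inequality with weights proportional to $2^{-i/2}$ gives
$$\exp\big(Mt^{-1/2}Z^*(t)\big)\le e^M\sum_i2^{-i/2}\exp\big(4Mt_i^{-1/2}O_i\big).$$
Each exponential on the right has mean at most $C_M$ by Doob's inequality, and it is independent of $A(t_{i+1})\supset A(t)$. By (a), the left side of (11) is at most $C_M\sum_i2^{-i/2}t_i^{-1/4}\le C_Mt^{-1/4}$.

Let $\delta=d/\sqrt t$ and $\gamma:=1-2\delta\in[\frac12,\frac32]$. Since $I(u)=\sum_{j\ge0}(u-\Gamma_j)^+-u^2/2$, the event $A(t,\delta)$ is the event $A(\gamma t)$ for the process with jump times $\gamma\Gamma_j$. On $[0,\gamma t]$, this process has density
$$L=\gamma^{-\Pi(\gamma t)}e^{(\gamma-1)t}$$
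with respect to $\Pi$, and $|\log L|\le C|d|(1+t^{-1/2}Z^*(\gamma t))$. The rescaling changes the supremum $Z^*$ by at most $2\sqrt t$. Hence (11) implies (b) for $T=t$, and independence of the increments extends it to $T>t$. Also by (11),
$$\big|\mathbb P(A(t,\delta))-\mathbb P(A(\gamma t))\big|\le\mathbb E\big[|L-1|;A(\gamma t)\big]\le C|d|\,t^{-1/4}.$$
The events $A(t,\delta)$ and $A(t)$ are nested, and $\mathbb P(A(\gamma t))\sim\mathbb P(A(t))$ by (a). This proves (c). ∎

### 3.5 A limiting problem

Let $\mathsf I$ be a continuous function on $[1,\infty)$. A *fit* to $\mathsf I$ is a concave function $g:[0,\infty)\to\mathbb R$ which is linear on $[0,1]$, tends to $0$ at infinity, and satisfies
$$\mathsf H(s):=\mathsf I(s)-\int_0^s(s-r)g(r)\,dr\ge0\qquad\text{for }s\ge1,$$
with the measure $g''$ concentrated on $\{s\ge1:\mathsf H(s)=0\}$. Every fit is non-decreasing and nonpositive.

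These conditions are a one-sided variant of those in Groeneboom, Jongbloed and Wellner (2001); see Chen and Wellner (2016) for a version on a compact interval. As there, uniqueness rests on integration by parts, which here is preceded by an inversion of the halfline.

Let $(\mathsf V,\mathsf Z)\sim\pi$ be independent of $W$, and put
$$\mathsf I_o(s):=\mathsf V+(s-1)\mathsf Z+\int_0^{s-1}W(r)\,dr .$$

**Proposition 4.** **(a)** *Each $\mathsf I$ has at most one fit. The set of functions having a fit is Borel, and the fit is a Borel function of $\mathsf I$.*

**(b)** *Almost surely on the event that $\mathsf I_o$ has a fit $g$,*
$$\mathsf T:=\inf\{s\ge1:\mathsf H(s)=0\}=\inf\operatorname{supp}(g'')\in(1,\infty].$$

*Proof.* Let $g_1,g_2$ be fits, and put $D(s):=\int_0^s(s-r)(g_1-g_2)(r)\,dr$. Then $D=\mathsf H_2-\mathsf H_1$ on $[1,\infty)$, so
$$DD''''=\mathsf H_2g_1''+\mathsf H_1g_2''\le0$$
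in the sense of measures. Define $U(y):=y^3D(1/y-1)$ for $y\in(0,1]$. With $D$ and its derivatives evaluated at $1/y-1$,
$$U'=3y^2D-yD',\qquad U''=6yD-4D'+y^{-1}D'',\qquad U''''=y^{-5}D''''.$$
Thus $UU''''\le0$. The function $Q:=(U')^2-UU''$ satisfies $Q''=(U'')^2-UU''''\ge0$, so it is convex.

We have $U(1)=U'(1)=0$. Since $D''\to0$ at infinity, we also have $U=o(y)$, $U'=o(1)$ and $U''=o(1/y)$ as $y\downarrow0$. Therefore $Q(0+)=Q(1)=0$, whence $Q\le0$. But integration by parts gives $\int_0^1Q=2\int_0^1(U')^2$. Hence $U=0$ and $g_1=g_2$.

The pairs $(\mathsf I,g)$ with $g$ a fit to $\mathsf I$ form a Borel set for the topology of locally uniform convergence. Its projection to the first coordinate is injective, so the remaining claims of (a) follow from the Lusin–Souslin theorem.

As to (b), $g\le0$ implies $\mathsf H(1)\ge\mathsf V>0$, so $1<\mathsf T\le\inf\operatorname{supp}(g'')$. If the last inequality is strict, then there are rationals $1<a'<a<b<b'$ such that $g$ is linear on $[a',b']$ and $\min_{[a,b]}\mathsf H=0$. Fix these rationals, and let $\mathcal E$ be the set of functions $\mathsf I$ whose fit has both properties.

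Choose a smooth $\chi\ge0$ with support in $(a',b')$ and $\chi=1$ on $[a,b]$. For $\mathsf I\in\mathcal E$ and $r\ge0$, the function $\mathsf I+r\chi$ has the same fit as $\mathsf I$, now with $\min_{[a,b]}\mathsf H=r$. By (a), the uncountably many sets $\mathcal E+r\chi$ are disjoint. If $\mathbb P(\mathsf I_o\in\mathcal E)>0$, each of them would have positive probability by the Cameron–Martin theorem, which is impossible. ∎

## 4 Proofs of the main results

We work in the reflected coordinates of Section 3.1.

*Proof of Theorem 1.* The lower bound follows from the lower bound in Theorem 3(a), whose proof does not use Theorem 1. For the upper bound, fix $\eta\in(0,1/4)$, let $k$ be sufficiently large depending only on $\eta$, and let $n>k$. Put $\varepsilon:=k^{-1/2+\eta/4}$ and
$$\Omega_k:=\big[\Lambda(\xi_0)\le\log k,\ \ \Lambda(\xi_k)\ge k/2,\ \ \varepsilon_{k/400}\le\varepsilon,\ \ \varepsilon_{k/20}\le\varepsilon\big].$$
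Elementary binomial bounds and Proposition 1(b) show that $\mathbb P(\Omega_k^c)\le C_\eta/k$. Further, let
$$B_k:=\big[\psi\ge-k^{-1/2+\eta/3}\text{ on }[q(\log k),q(k^{1-\eta})]\big].$$

We first show that $\Omega_k\cap[K_n\ge k]\subset B_k$. On the former event, $\psi$ is convex on $[q(\log k),q(k/2)]$. This interval contains $y:=y_{k/400}$ and $y':=y_{k/20}$, and $\Lambda(y')/\Lambda(y)\ge20/7>e$. For $x\in[q(\log k),y]$, concavity of $\log\Lambda$ gives
$$\frac{y-x}{y'-y}\le\frac{\log\Lambda(y)-\log\Lambda(x)}{\log\Lambda(y')-\log\Lambda(y)}\le\log k .$$
Applying (4) to $-\psi$ yields $\psi(x)\ge-3\varepsilon\log k$, so $B_k$ occurs.

Now apply (2) to $\Delta:=\log^+(u/\Lambda)$, which is convex because $\log\Lambda$ is concave. This choice removes all dependence on $f$. On $B_k$, for $k^\eta\le u\le k^{1-\eta}$,
$$\begin{aligned}\sum_i\log^+\frac u{\Lambda(\xi_i)}&\ge\big(1-k^{-1/2+\eta/3}\big)\int_{\log k}^u\log(u/v)\,dv\\&\ge u-k^{-\eta/6}\sqrt u-2\log^2k\ \ge\ u-\eta\sqrt u/3 .\end{aligned}$$
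These inequalities involve only the points $\Lambda(\xi_i)\le k^{1-\eta}\le n/2$. By Poisson comparison and Proposition 2(c),
$$\mathbb P(B_k)\le Ck^{-\theta+\eta}. \tag{12}$$
Hence $\mathbb P(K_n\ge k)\le Ck^{-\theta+\eta}+C_\eta/k$, uniformly in $f$ and $n$. ∎

*Proof of Theorem 2.* For part (a), fix $k$ and choose coordinates in which $b_o$ is mapped to $0$ and $q(k)=1$. By Karamata's theorem, $\Lambda(x)\to kx^{\alpha+1}$ and $\lambda(x)\to k(\alpha+1)x^\alpha$ locally uniformly on $(0,\infty)$. The intervals $[q(m),q(7m)]$ with $m=k/20^i$, $i=1,2,3$, converge to disjoint compact subintervals of $(0,1)$ which do not depend on $k$.

By strict concavity, there is a $\delta=\delta(\alpha)\in(0,1)$ such that no linear function is within $2\delta$ of $\alpha\log x$ at three points, one from each limiting interval. For large $n$, the event $[K_n\ge k,\Lambda(\xi_k)\ge k/2]$ therefore implies $\max_i\varepsilon_{k/20^i}\ge\delta$. Proposition 1(b) and Chernov's bound for $\Lambda(\xi_k)$ give the claim.

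Parts (b) and (c) are proved together in five steps. From now on $C$ may depend on $f$. In case (c), put $k_n:=(nf(b_o)/t_n)^{2/3}$.

**Step 1: Conditioning on the maximum.** The probability that $X_{(n)}<b_o-k_n/n$ is exponentially small in $k_n$. It thus suffices to prove the assertions conditionally on $X_{(n)}=b_n$, for an arbitrary sequence $b_n\in[b_o-k_n/n,b_o]$. We apply the map $x\mapsto\kappa_n(b_n-x)$, where
$$\kappa_n:=(n-1)f(b_n)/F(b_n)\sim nf(b_o).$$
Then $\xi_0=0$, and the other $n-1$ points form a sample whose mean measure has density $\lambda(x)=f(b_n-x/\kappa_n)/f(b_n)$ on $[0,\infty)$. For the rest of this proof, $\Lambda$, $q$, $\psi$ and $\varepsilon_m$ refer to this $\lambda$.

Let $k=k(n)$ be real numbers of the same order as $k_n$. The function $\bar\psi(x):=\log\hat\lambda(x)+\beta x/\kappa_n$ is concave, and
$$\bar\psi'(0+)=(\beta-\hat\beta_n)/\kappa_n .$$
For fixed $L$, admissibility gives $\bar\psi=\psi+o(k^{-1/2})$ uniformly on $[0,Lk]$. Since $\varphi$ is Lipschitz-continuous near $b_o$, we also have $|\lambda(x)-1|+|q'(x)-1|\le Cx/n$ on $[0,Lk]$ for large $n$.

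Let $\tau:=\xi_{K_n}$, and let $E_n$ be one of the events
$$[\tau>k],\qquad[\bar\psi'(0+)\le k^{-3/2}],\qquad[|\bar\psi'(0+)|\le k^{-3/2}].$$
We shall prove that $k^{1/4}\,\mathbb P(E_n)$ converges to $c_1$ in the first case and to $c_2$ in the other two. Then (c) follows by taking $k=(\kappa_n/t_n)^{2/3}$. Part (b) follows by taking $k=(1\pm\delta)k_n$ and letting $\delta\downarrow0$, because $\mathbb P(|\xi_{k_n}/k_n-1|\ge\delta)=O(1/k_n)$.

Put $Z(u):=N(q(u))-u$, and define $Z^*$, $I$ and $A(t,\delta)$ from it as in (6). Poisson comparison, applied to the $n-1$ random points, relates these objects to those of Section 3.4. A change of variables gives
$$H(q(u))=\int_0^u\Big(Z(v)+\int_0^v\big(1-e^{\psi(q(w))}\big)\,dw\Big)q'(v)\,dv. \tag{13}$$
Hence for $u\le Lk$, $\delta\ge0$ and large $n$,
$$\begin{aligned}H(q(u))&\le I(u)+\big(\delta+CZ^*(u)/n\big)u^2&&\text{if }\psi\ge-\delta\text{ on }[0,q(u)],\\H(q(u))&\ge I(u)-\big(\delta+CZ^*(u)/n\big)u^2&&\text{if }\psi\le\delta\le1\text{ on }[0,q(u)].\end{aligned} \tag{14}$$

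**Step 2: The local bound on the rare events $A(t,\delta)$.** Let $m=Lk$ with $L>0$ fixed, and put
$$\zeta_m:=1+m^{1/2}\varepsilon_m+m^{-1/2}Z^*(7m).$$
We claim that for large $n$, with $C$ not depending on $L$,
$$\mathbb E\zeta_m\le C,\qquad\mathbb E[\zeta_m;A(t,\delta)]\le Ct^{-1/4}\quad\text{for }16\le t\le m,\ |\delta|\le t^{-1/2}. \tag{15}$$

Fix $c=q(im)$ with $1\le i\le7$, and condition on the points in $[0,c]$. They determine $A(t,\delta)$. Since $\lambda=1+o(1)$ on $[0,c]$, the intervals to the left of $c$ contribute at most $CZ^*(im)/m$ to $\rho(c,m)$.

The points to the right of $c$ form a sample whose mean measure is $r\Lambda$ restricted to $(c,\infty)$, where
$$r=\frac{n-N(c)}{n-1-im}\le2,\qquad|r-1|\le CZ^*(im)/n .$$
Apply the $L^2$ bound of Proposition 1(b) to this sample, with $rm$ in place of $m$. It shows that the contribution of the intervals to the right of $c$ has conditional mean at most
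$$C\sqrt{r/m}+|r-1|(n/m)^{1/8}\le Cm^{-1/2}+CZ^*(im)/m .$$
Now (15) follows from Proposition 1(a), Poisson comparison, Proposition 3(b) and the bound $\mathbb EZ^*(7m)\le C\sqrt m$.

**Step 3: $E_n$ requires persistence.** We show that for $R\ge10^6$,
$$\limsup_{n\to\infty}k^{1/4}\,\mathbb P\big(E_n\setminus A(k/R)\big)\le CR^{-1/12}. \tag{16}$$
Let $y:=y_{k/400}$ and $y':=y_{k/20}$, so that $2y\le y'\le k$ for large $n$. If $\tau>k$, then $\bar\psi$ is linear on $[0,y']$, and (4) applies to $-\bar\psi$. If $\bar\psi'(0+)\le k^{-3/2}$, then $\bar\psi\ge\bar\psi(y)-k^{-1/2}$ on $[0,y]$. In either case, provided that $\varepsilon_{k/400},\varepsilon_{k/20}<1$,
$$\psi\ge-C(\zeta_{k/400}+\zeta_{k/20})\,k^{-1/2}\quad\text{on }[0,q(k/400)].$$
Let $\zeta$ be a sufficiently large constant multiple of $\zeta_{k/400}+\zeta_{k/20}$. Since $H\ge0$, the first inequality in (14) shows that $E_n\cap[\zeta<\sqrt k]$ implies $A(k/400,\zeta k^{-1/2})$.

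For $20\le z\le\sqrt k/4$ and $t:=k/z^2$, it follows from (15) that
$$\mathbb P\big(E_n\cap[z/2<\zeta\le z]\big)\le\frac2z\,\mathbb E\big[\zeta;A(t,t^{-1/2})\big]\le Cz^{-1/2}k^{-1/4}.$$
Moreover, $\mathbb P(\zeta>\sqrt k/8)\le Ck^{-1/2}$. Put $M:=R^{1/6}$. Summation over $z=2M,4M,\ldots$ gives
$$\mathbb P(E_n\cap[\zeta>M])\le CM^{-1/2}k^{-1/4}+Ck^{-1/2}.$$
Finally, $E_n\cap[\zeta\le M]$ is contained in $A(k/R,Mk^{-1/2})$. By Poisson comparison and Proposition 3(c) with $d=MR^{-1/2}$,
$$\limsup_{n\to\infty}k^{1/4}\,\mathbb P\big(A(k/R,Mk^{-1/2})\setminus A(k/R)\big)\le CMR^{-1/4}.$$
Since $M^{-1/2}=MR^{-1/4}=R^{-1/12}$, this proves (16).

**Step 4: The estimator, given persistence.** Fix any $R>0$ and let $m:=k/R$. In the Poisson model, Proposition 3(a,b) shows that $m^{-1/2}Z^*(Lm)$ is tight given $A(m)$, for every $L\ge1$. Hence the bounded density in the Poisson comparison on $[0,Lm]$ tends to one in conditional probability. By Proposition 3(a), the Markov property and Donsker's theorem, it follows that in the present model too,
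$$\mathbb P(A(m))\sim c_0m^{-1/4},$$
and the conditional law of $(m^{-3/2}I(ms))_{s\ge1}$ given $A(m)$ converges to the law of $\mathsf I_o$.

All further statements in this step are conditional on $A(m)$. By (15), $\limsup_n\mathbb E\zeta_{Lm}\le C$ for every $L\ge1$. For $L<1$ this upper limit is still finite, because $A(m)\subset A(Lm)$.

Define the concave functions $g_n(s):=m^{1/2}\bar\psi(ms)$. The points $s_L:=y_{Lm}/m$ lie in $[L-o(1),7L+o(1)]$, and with probability tending to one,
$$|g_n(s_L)|\le L^{-1/2}\zeta_{Lm}+o(1).$$
By (4), $g_n\le3L^{-1/2}(\zeta_{Lm}+\zeta_{20Lm})+o(1)$ on $[0,s_L]$. Since $L$ may be arbitrarily large, $g_n^+\to0$ locally uniformly in probability. The second inequality in (14), together with $m=o(n)$, now gives
$$H(q(u))\ge I(u)-o_{\rm p}(m^{-1/2})\,u^2\qquad\text{uniformly in }u\le m.$$
By Proposition 3(c) with small negative $d$, we conclude that $H>0$ on $(0,q(m)]$ with probability tending to one. On this event there is no kink in $(0,q(m)]$.

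In particular, $g_n$ is then linear on an interval containing $0$, $s_{1/400}$ and $s_{1/20}$, so $g_n(0)$ and $g_n'(0+)$ are tight. Together with concavity and tightness of each $g_n(s_L)$, this shows that $(g_n)_n$ is tight for locally uniform convergence on $[0,\infty)$.

Consider a subsequence along which $(m^{-3/2}I(m\,\cdot),g_n)$ converges in law to $(\mathsf I_o,g)$, and use an almost sure representation. The limit $g$ is concave, and it is linear on $[0,1]$. By Fatou's lemma,
$$\mathbb E\min_{[L/2,8L]}|g|\le CL^{-1/2}\qquad\text{for }L\ge1 .$$
These minima therefore tend to zero almost surely along $L=2^i$. Since $g$ is eventually monotone, it tends to $0$ at infinity.

By (13), $m^{-3/2}H(q(ms))\to\mathsf H(s)$ locally uniformly in $s\ge1$. Thus $\mathsf H\ge0$. If $\mathsf H>0$ on $[a,b]\subset[1,\infty)$, then eventually there is no kink in $[q(ma),q(mb)]$. So $g$ is linear on $[a,b]$, and even on $[0,b]$ if $a=1$. Hence $g$ is a fit to $\mathsf I_o$. In particular, a fit exists almost surely, and by Proposition 4(a) its law is universal.

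The same argument gives $\liminf\tau/m\ge\mathsf T$. Since $g_n$ is linear on $[0,\tau/m]$, we also have $\limsup\tau/m\le\inf\operatorname{supp}(g'')$. By Proposition 4(b), these two bounds coincide. Consequently, along the full sequence,
$$\big(\tau/m,\ m^{3/2}\bar\psi'(0+)\big)\to(\mathsf T,\mathsf B)\quad\text{in law},\qquad\mathsf B:=g'(0+)\in[0,\infty).$$

**Step 5: Conclusion.** Put
$$c_1(R):=c_0R^{1/4}\,\mathbb P(\mathsf T>R),\qquad c_2(R):=c_0R^{1/4}\,\mathbb P(\mathsf B\le R^{-3/2}).$$
By Step 4, $k^{1/4}\,\mathbb P(E_n\cap A(k/R))\to c_i(R)$ for all $R>0$ outside a countable set, where $i=1$ for the first choice of $E_n$ and $i=2$ for the other two. Combining this with (16) gives
$$c_i(R)\le\liminf_{n\to\infty}k^{1/4}\,\mathbb P(E_n)\le\limsup_{n\to\infty}k^{1/4}\,\mathbb P(E_n)\le c_i(R)+CR^{-1/12}.$$
The first inequality holds for all such $R$, and the last one for those with $R\ge10^6$. Therefore $k^{1/4}\,\mathbb P(E_n)$ converges to the finite universal constant
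$$c_i:=\lim_{R\to\infty}c_i(R). \tag{17}$$
The first inequality shows that $c_i>0$, because $c_i(R)>0$ for small $R$. ∎

*Proof of Theorem 3.* Apply the map $x\mapsto(F^{-1}(1-1/n)-x)/a_n$. By (1) and concavity, $\lambda(x)/\lambda(0)\to e^x$ locally uniformly, with an integrable bound on $(-\infty,0]$. Since $\Lambda(0)=1$, both $\lambda(x)$ and $\Lambda(x)$ converge to $e^x$ locally uniformly. In particular, $(e^{\xi_0},\ldots,e^{\xi_{k-1}})$ converges in law to $(\Gamma_1,\ldots,\Gamma_k)$.

The function $\bar\psi(x):=\log\hat\lambda(x)-x$ is concave, equals $\psi+o(1)$ locally uniformly, and has initial slope
$$s_n:=\bar\psi'(\xi_0+)=-a_n\hat\beta_n-1 .$$
For fixed $m\ge1$ and large $n$, we have $|y_m-\log m|\le2$ and $y_{20m}-y_m\ge1$. If $\varepsilon_m,\varepsilon_{20m}<1$, then (4) gives
$$\bar\psi(x)\le\big(\varepsilon_m+\varepsilon_{20m}+o(1)\big)\big(1+2(y_m-x)\big)\qquad\text{for }x\le y_m .$$
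We may take $m$ arbitrarily large, and $m^{-1/2}\log m\to0$. Proposition 1(b) therefore shows that $\bar\psi^+\to0$ locally uniformly in probability. Consequently, for fixed $k$ and $1\le j<k$,
$$H(\xi_j)\ge\sum_{i<j}(\xi_j-\xi_i)-e^{\xi_j}-o_{\rm p}(1).$$
The right-hand sides converge jointly in law to the variables $Y(\Gamma_{j+1})$. If all of them are positive, then none of $\xi_1,\ldots,\xi_{k-1}$ is a kink. By Proposition 2(b),
$$\liminf_{n\to\infty}\mathbb P(K_n\ge k)\ge k^{-\theta-o(1)}.$$
The upper bound in Theorem 1 completes the proof of (a).

For (b), fix $\eta\in(0,1/4)$ and a large $k$. We use $\varepsilon$, $\Omega_k$, $B_k$, $y$ and $y'$ from the proof of Theorem 1, and we let $n$ be large.

On $\Omega_k\cap[K_n\ge k]$, the function $\bar\psi$ is linear on $[\xi_0,y']$, and $y'-y\ge1$. Hence $|s_n|\le3\varepsilon$ on this event, and (a) yields
$$\liminf_{n\to\infty}\mathbb P\big(|s_n|\le3k^{-1/2+\eta/4}\big)\ge k^{-\theta-o(1)}.$$
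Conversely, on $\Omega_k\cap[s_n\le k^{-1/2}]$, concavity gives $\bar\psi\ge\bar\psi(y)-k^{-1/2}\log k$ on $[q(\log k),y]$, so $B_k$ occurs. By (12),
$$\limsup_{n\to\infty}\mathbb P\big(|s_n|\le k^{-1/2}\big)\le Ck^{-\theta+\eta}+C_\eta/k .$$
Since $\eta$ is arbitrary and $\mathbb P(|s_n|\le t)$ is monotone in $t$, these two bounds prove (b). ∎
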